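# Short Proofs for Bayesian Nonparametric Privacy-Preserving Synthetic Data Generation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lazzarini proved that synthetic data drawn from the posterior predictive distribution of a Pitman-Yor process satisfy instance-level $(\epsilon,\delta)$-differential privacy. We prove this theorem in a few lines, under weaker assumptions and with a $\delta$ that is never larger. The proof uses only the one-step predictive rule: adding a record to the urn can only add mass, and the effect of removing a record is a telescoping product. It needs no partition probabilities, no joint densities and no distinction among neighbouring datasets. The same product recovers the 2026 refinement of Menicucci, Beraha, Favaro and Lazzarini, and gives a guarantee that is uniform over all datasets. We also derive Lazzarini's 1-Wasserstein consistency theorem from conjugacy and Jensen's inequality.

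**Key-words:** Differential Privacy, Synthetic Data, Pitman-Yor process, Pólya urn, Wasserstein distance

## 1. Introduction

### 1.1. The problem of certifying a release mechanism

An institution that cannot publish its records may publish simulated ones in their place, as suggested by Rubin (1993). It must then show that the simulated records say little about any one person and still describe the population. Differential privacy (Dwork et al. (2006a,b)) formalises the first requirement, and consistency in the sense of Wasserman and Zhou (2010) formalises the second.

In a Bayesian model, the natural simulator is the posterior predictive distribution. Machanavajjhala et al. (2008) analysed it for the Dirichlet-Multinomial model, and the thesis of Lazzarini (2022–23) extended the idea to the Pitman-Yor (PY) process. The main result of the thesis, its Theorem 4.1, is a privacy guarantee at the observed dataset. A companion result, its Theorem 5.3, gives a consistency rate under the Dirichlet process. Menicucci et al. (2026), the work closest to ours, sharpened the privacy theorem, allowed values that are observed only once, and obtained a uniform guarantee for the Dirichlet process. Both works prove privacy by computing a ratio of joint densities separately for each kind of neighbouring dataset.

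### 1.2. Our contribution

We prove the privacy theorem by comparing two urns one draw at a time. The record inserted in the neighbouring dataset only adds mass to its urn, so it can be discarded by an inequality whatever its value. This removes the case analysis. The deleted record changes the mass of a single atom, and the successive changes telescope. This removes the joint densities.

The statement we obtain can also be deduced from Theorem 1 of Menicucci et al. (2026), so the contribution is the proof. To show that the simplification costs no precision, we recover their theorem by the same method. As a by-product, we improve their uniform guarantee and extend it to every discount parameter in $[0,1)$. Finally, we prove the consistency theorem without invoking a posterior contraction theorem.

Several ingredients are borrowed. Comparing two neighbours through their common records is a standard device, and splitting off a common part of two output laws is familiar from privacy amplification by subsampling (Balle et al. (2018)). Bounding a likelihood ratio outside an event of small probability is the usual passage from probabilistic to approximate differential privacy (Machanavajjhala et al. (2008), Rinott et al. (2018)).

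### 1.3. Outline of the paper

Section 2 fixes the definitions. Section 3 states the theorem to be proved and describes the existing arguments. Section 4 contains the new proof and its consequences, Section 5 treats consistency, and Section 6 concludes.

## 2. Background material

### 2.1. Differential privacy definitions

Let $\mathbb X$ be a Polish space, and let $n\ge2$ and $m\ge1$. A release mechanism assigns to each dataset $\mathbf x\in\mathbb X^n$ the law $Q_{\mathbf x}$ of the synthetic data $\mathbf Z\in\mathbb X^m$. Two datasets are *neighbours* if they differ in exactly one coordinate.

**Definition 2.1.** *A mechanism satisfies instance-level $(\epsilon,\delta)$-differential privacy at $\mathbf x$ if*

$$Q_{\mathbf x}(B)\le e^\epsilon Q_{\mathbf y}(B)+\delta \tag{1}$$

*for every neighbour $\mathbf y$ of $\mathbf x$ and every Borel set $B\subseteq\mathbb X^m$. It satisfies $(\epsilon,\delta)$-differential privacy if this holds at every $\mathbf x$.*

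This is the definition used in Section 4.2 of the thesis and in Definition 2 of Menicucci et al. (2026). The instance-level notion goes back to Soria-Comas et al. (2017).

### 2.2. Pitman-Yor process

Fix $\sigma\in[0,1)$, $\theta>-\sigma$ and a non-atomic probability measure $H$, none of which depends on the data. For a non-empty finite list $\mathbf w$ of points of $\mathbb X$, let $K(\mathbf w)$ be its number of distinct values and $N_v(\mathbf w)$ the multiplicity of $v$. The *urn* of $\mathbf w$ is the measure

$$M_{\mathbf w}:=\big(\theta+\sigma K(\mathbf w)\big)H+\sum_{v:\,N_v(\mathbf w)\ge1}\big(N_v(\mathbf w)-\sigma\big)\delta_v. \tag{2}$$

It does not depend on the order of $\mathbf w$, and its total mass is $\theta$ plus the length of $\mathbf w$. Under the prior $\mathscr{PY}(\sigma,\theta,H)$, the law of the next observation given $\mathbf w$ is $M_{\mathbf w}$ normalised to have mass one (Pitman (1996)). The case $\sigma=0$ is the Dirichlet process $\mathscr D(\theta,H)$.

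The Bayesian nonparametric (BNP) mechanism applies this rule $m$ times. Write $\mathbf z_{<t}=(z_1,\dots,z_{t-1})$ and $(c)_m=c(c+1)\cdots(c+m-1)$, and let commas denote concatenation. The law of the output is then

$$Q_{\mathbf x}(d\mathbf z)=\frac1{(\theta+n)_m}\prod_{t=1}^m M_{\mathbf x,\mathbf z_{<t}}(dz_t). \tag{3}$$

## 3. Privacy through density ratios

Let $\mathbf x$ have distinct values $x_1^*,\dots,x_j^*$ with multiplicities $n_1,\dots,n_j$, and let $S_i:=N_{x_i^*}(\mathbf Z)$. Let $K_m^{(n)}$ be the number of distinct values of $\mathbf Z$ that are absent from $\mathbf x$, and let $S_{j+1},\dots,S_{j+K_m^{(n)}}$ be their multiplicities. When every $n_i>1$, put $G_i:=(n_i-1-\sigma)/(n_i+S_i-1-\sigma)$ for $i\le j$, and define the events

$$
\begin{aligned}
A_1&:=\bigcap_{h=1}^{K_m^{(n)}}\Big\{\frac{S_{j+h}-\sigma}{(\theta+j\sigma)C_1}\max_{i\le j}G_i\le e^\epsilon\Big\},\\
A_2&:=\bigcap_{h=1}^{K_m^{(n)}}\Big\{\frac{S_{j+h}-\sigma}{(\theta+j\sigma)C_2}\min_{i\le j}G_i\ge e^{-\epsilon}\Big\},\\
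A_3&:=\bigcap_{i=1}^j\Big\{\frac{\theta+(j+K_m^{(n)})\sigma}{\theta+j\sigma}\,G_i\in[e^{-\epsilon},e^\epsilon]\Big\},\\
A_4&:=\bigcap_{i=1}^j\big\{S_i\le(e^\epsilon-1)(n_i-1-\sigma)\big\}.
\end{aligned}
$$

**Theorem 3.1** (Lazzarini (2022–23), Theorem 4.1). *Assume that $n_i>1$ for every $i$, and that $H$ has a density with values in $[C_1,C_2]$, where $C_1>0$. For $\epsilon>0$, let*

$$\tilde\delta(\epsilon):=1-Q_{\mathbf x}(A_1\cap A_2\cap A_3\cap A_4).$$

*Then the BNP mechanism satisfies instance-level $(\epsilon,\delta)$-differential privacy at $\mathbf x$ whenever $\delta>\tilde\delta(\epsilon)$.*

The endpoints of the interval in $A_3$ are printed in reverse order in the thesis. Our proof covers either reading.

The original proof writes the density of $\mathbf Z$ as a quotient of exchangeable partition probability functions, multiplied by the density of the new values. It then evaluates the likelihood ratio in three cases, according to whether the inserted value occurs in $\mathbf x$, only in $\mathbf Z$, or in neither.

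Menicucci et al. (2026, Section 3.1) drop the assumptions on the $n_i$ and on the density of $H$. They identify the likelihood ratio in four cases: the inserted value is old or new, and the deleted value is repeated or not. Two of these cases arise under the assumptions of Theorem 3.1.

## 4. Our approach

### 4.1. Adding one record to the urn

From (2) we read that

$$
M_{\mathbf w,a}-M_{\mathbf w}=
\begin{cases}
\delta_a&\text{if $a$ occurs in }\mathbf w,\\
(1-\sigma)\delta_a+\sigma H&\text{otherwise.}
\end{cases} \tag{4}
$$

In particular, $M_{\mathbf w}\le M_{\mathbf w,a}$ for every $a$.

We will multiply equalities and inequalities between one-step kernels in products such as (3). This is justified by integrating a non-negative function in $z_m$, then in $z_{m-1}$, and so on, using one relation at each step.

### 4.2. Privacy preserving theorems

**Theorem 4.1.** *Let $H$ be any non-atomic probability measure, and assume that $n_i>1$ for every $i$. For each $\epsilon>0$, the BNP mechanism satisfies instance-level $(\epsilon,\delta^*(\epsilon))$-differential privacy at $\mathbf x$, where*

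$$\delta^*(\epsilon):=\max_{i\le j}\,Q_{\mathbf x}\big(S_i>(e^\epsilon-1)(n_i-1-\sigma)\big).$$

Since $\delta^*(\epsilon)\le 1-Q_{\mathbf x}(A_4)\le\tilde\delta(\epsilon)$, this contains Theorem 3.1.

*Proof.* Let $\mathbf y$ be obtained from $\mathbf x$ by replacing one copy of $a=x_i^*$, and let $\mathbf u$ list the $n-1$ unchanged records. Since $n_i>1$, the value $a$ occurs in $\mathbf u$. The urn of $(\mathbf u,z_1,\dots,z_t)$ therefore gives it the mass

$$c_t:=n_i-1-\sigma+N_a(z_1,\dots,z_t)>0,\qquad 0\le t\le m.$$

By (4), restoring the record $a$ to $M_{\mathbf u,\mathbf z_{<t}}$ raises the mass at $a$ from $c_{t-1}$ to $c_{t-1}+1$ and changes nothing else. Restoring the record of $\mathbf y$ instead can only add mass. Hence

$$
M_{\mathbf x,\mathbf z_{<t}}(dz_t)
=\frac{c_t}{c_{t-1}}\,M_{\mathbf u,\mathbf z_{<t}}(dz_t)
\le\frac{c_t}{c_{t-1}}\,M_{\mathbf y,\mathbf z_{<t}}(dz_t). \tag{5}
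$$

Multiplying over $t$ in (3) gives

$$Q_{\mathbf x}(d\mathbf z)\le\frac{c_m}{c_0}\,Q_{\mathbf y}(d\mathbf z)=\Big(1+\frac{S_i}{n_i-1-\sigma}\Big)Q_{\mathbf y}(d\mathbf z).$$

The factor is at most $e^\epsilon$ outside $E:=\{S_i>(e^\epsilon-1)(n_i-1-\sigma)\}$. Thus, for every Borel set $B$,

$$Q_{\mathbf x}(B)\le Q_{\mathbf x}(B\setminus E)+Q_{\mathbf x}(E)\le e^\epsilon Q_{\mathbf y}(B)+\delta^*(\epsilon).\qquad\square$$

No simulation is needed to evaluate $\delta^*(\epsilon)$. By (2), the indicators of $\{Z_t=x_i^*\}$ form a two-colour Pólya urn with initial weights $n_i-\sigma$ and $\theta+n-n_i+\sigma$, so

$$Q_{\mathbf x}(S_i=s)=\binom ms\frac{(n_i-\sigma)_s\,(\theta+n-n_i+\sigma)_{m-s}}{(\theta+n)_m}.$$

For $\sigma=0$, this formula appears in Corollary 1 of Menicucci et al. (2026).

### 4.3. Arbitrary datasets

The proof of Theorem 3.1 is complete. We now show that the same telescoping product handles values observed only once, and also accounts for the mass discarded in (5).

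Fix $\mathbf u\in\mathbb X^{n-1}$ and define the finite measure

$$R(d\mathbf z):=\frac1{(\theta+n)_m}\prod_{t=1}^mM_{\mathbf u,\mathbf z_{<t}}(dz_t).$$

For $a\in\mathbb X$, let $F_a$ be the event that $a$ occurs in $\mathbf z$ but not in $\mathbf u$, and put

$$
r_a(\mathbf z):=
\begin{cases}
\dfrac{N_a(\mathbf u,\mathbf z)-\sigma}{N_a(\mathbf u)-\sigma}&\text{if $a$ occurs in }\mathbf u,\\[3mm]
\dfrac{\theta+\sigma K(\mathbf u,\mathbf z)}{\theta+\sigma K(\mathbf u)}&\text{otherwise.}
\end{cases}
$$

**Proposition 4.1.** *For every $a\in\mathbb X$,*

$$\mathbb 1_{F_a^c}(\mathbf z)\,Q_{\mathbf u,a}(d\mathbf z)=r_a(\mathbf z)\,R(d\mathbf z). \tag{6}$$

*Consequently, the neighbours $\mathbf x=(\mathbf u,a)$ and $\mathbf y=(\mathbf u,b)$ satisfy (1) with $\delta=Q_{\mathbf x}(E_{a,b})$, where*

$$E_{a,b}:=F_a\cup\{r_a>e^\epsilon r_b\}.$$

*Proof.* If $a$ occurs in $\mathbf u$, then $F_a$ is empty and (6) is the product of the equalities in (5).

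Otherwise, put $c_t:=\theta+\sigma K(\mathbf u,z_1,\dots,z_t)>0$, and consider a history $\mathbf z_{<t}$ that avoids $a$. By (4), away from the point $a$, adding the record $a$ raises the non-atomic part of the urn from $c_{t-1}H$ to $(c_{t-1}+\sigma)H$ and changes nothing else. Also, $c_t=c_{t-1}$ if $z_t$ is an atom of $M_{\mathbf u,\mathbf z_{<t}}$, and $c_t=c_{t-1}+\sigma$ if it is not. Thus

$$M_{\mathbf u,a,\mathbf z_{<t}}(dz_t)=\frac{c_t}{c_{t-1}}\,M_{\mathbf u,\mathbf z_{<t}}(dz_t)\qquad\text{on }\{z_t\ne a\}.$$

The product telescopes to (6) on $F_a^c$. Moreover $R(F_a)=0$, since $M_{\mathbf u,\mathbf z_{<t}}$ gives no mass to $a$ before $a$ has been drawn. This proves (6).

Applying (6) first to $a$ and then to $b$, we obtain

$$Q_{\mathbf x}(B\setminus E_{a,b})=\int_{B\setminus E_{a,b}}r_a\,dR\le e^\epsilon\int_B r_b\,dR\le e^\epsilon Q_{\mathbf y}(B).\qquad\square$$

Substituting the two forms of $r_a$ and the two forms of $r_b$ into $E_{a,b}$ gives exactly the four exceptional events of Menicucci et al. (2026). Maximising $Q_{\mathbf x}(E_{a,b})$ over the neighbours of $\mathbf x$ therefore gives their Theorem 1.

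The measure $R$ also yields a guarantee that does not depend on the dataset.

**Corollary 4.1.** *For every $\sigma\in[0,1)$ and $\epsilon\ge0$, the BNP mechanism satisfies $(\epsilon,\delta_0)$-differential privacy, where*

$$\delta_0:=\frac m{\theta+n+m-1}.$$

*If $\sigma=0$, no smaller $\delta$ is possible for any $\epsilon$.*

*Proof.* Let $\mathbf x=(\mathbf u,a)$ and $\mathbf y=(\mathbf u,b)$ be neighbours. By (4), both $Q_{\mathbf x}$ and $Q_{\mathbf y}$ are at least $R$. The total mass of $R$ is $(\theta+n-1)_m/(\theta+n)_m=1-\delta_0$. Hence

$$Q_{\mathbf x}(B)\le R(B)+\delta_0\le Q_{\mathbf y}(B)+\delta_0.$$

If $\sigma=0$, choose $a$ outside $\mathbf u$. Then $r_a\equiv1$, so (6) gives $Q_{\mathbf x}(F_a)=\delta_0$. On the other hand, $Q_{\mathbf y}(F_a)=0$, because $a$ does not occur in $\mathbf y$ and $H$ is non-atomic. $\square$

For comparison, Theorem 2 of Menicucci et al. (2026) treats $\sigma=0$ and requires

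$$\delta>\max\Big\{\delta_0,\ \frac{2m}{(\theta+n)(e^\epsilon-1)}\Big\}.$$

## 5. Consistency

### 5.1. Measuring the statistical utility

In this section $\sigma=0$, $H$ is any probability measure, and $\mathbb X$ is totally bounded with diameter $D$. We say that $\mathbb X$ has dimension at most $d$ if, for some constant $C$ and every $r\in(0,1]$, it can be partitioned into at most $Cr^{-d}$ Borel sets of diameter at most $r$. This is the covering notion of dimension used by Camerlenghi et al. (2022), on whose work the thesis relies.

For a finite signed measure $\mu$ of total mass zero, put

$$\|\mu\|:=\sup\Big\{\Big|\int f\,d\mu\Big| : f\text{ is 1-Lipschitz}\Big\}.$$

By Kantorovich-Rubinstein duality, $\mathcal W_1(p,q)=\|p-q\|$. Total boundedness allows the supremum to be taken over a fixed countable family. Applying the scalar Jensen inequality to each member of this family gives $\mathbb E\|\mathbb E[\mu\mid\mathcal G]\|\le\mathbb E\|\mu\|$ for the random measures below.

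Let $X_1,\dots,X_n$ be i.i.d. from $\mathfrak p_0$, with empirical measure $e_n^{(\mathbf X)}$. We use two facts from Ferguson (1973). The mean of $\mathscr D(\theta,H)$ is $H$, and the posterior given $\mathbf X$ is $\mathscr D(\theta+n,H_n)$, where

$$H_n:=\frac{\theta H+n\,e_n^{(\mathbf X)}}{\theta+n}.$$

Given $\mathbf X$, draw $\tilde p$ from this posterior and then $Z_1,Z_2,\dots$ i.i.d. from $\tilde p$. The first $m$ terms have the law of the released data. With $e_k^{(\mathbf Z)}$ the empirical measure of the first $k$ terms, define

$$\alpha_n:=\mathbb E\|e_n^{(\mathbf X)}-\mathfrak p_0\|,\qquad \beta_k:=\mathbb E\|e_k^{(\mathbf Z)}-\tilde p\|.$$

In the thesis these are called $\varepsilon_{n,1}(\mathbb X,\mathfrak p_0)$ and $\varepsilon_{k,1}(\mathbb X)$. Its Theorem 5.3 states that, in dimension $d$,

$$\mathbb E\,\mathcal W_1(e_m^{(\mathbf Z)},\mathfrak p_0)\le\alpha_n+\beta_m+O\big(n^{-1/[d(2-\eta)+2]}\big). \tag{7}$$

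It assumes that $H(A)+\mathfrak p_0(A)$ is at most a constant times $\operatorname{diam}(A)^{\eta d}$ for all Borel sets $A$, with $\eta\in(0,1]$. It also assumes that the law of $\mathbf X$ is absolutely continuous with respect to the prior marginal. Under this second assumption, every version of the posterior agrees almost surely with the conjugate one used here.

The original proof applies the posterior contraction theorem of Camerlenghi et al. (2022). Menicucci et al. (2026) base their analysis on a rate for $\mathbb E\|\tilde p-H_n\|$. We pass through the same quantity, and observe that it is at most twice an ordinary i.i.d. sampling error.

### 5.2. BNP mechanism consistency

**Theorem 5.1.** *For all $H$, $\mathfrak p_0$, $n$ and $m$,*

$$\mathbb E\,\mathcal W_1(e_m^{(\mathbf Z)},\mathfrak p_0)\le\alpha_n+\beta_m+2\beta_n+\frac{\theta D}{\theta+n}. \tag{8}$$

*If $\mathbb X$ has dimension at most $d$, then $\beta_n\le(2+D\sqrt C)\,n^{-1/(d+2)}$.*

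Since $d+2\le d(2-\eta)+2$, this contains (7).

*Proof.* Conditionally on $\mathbf X$, conjugacy applied to $Z_1,\dots,Z_n$ gives

$$\mathbb E[\tilde p\mid\mathbf X,Z_1,\dots,Z_n]=\frac{(\theta+n)H_n+n\,e_n^{(\mathbf Z)}}{\theta+2n}.$$

Together with $\mathbb E[e_n^{(\mathbf Z)}\mid\mathbf X,\tilde p]=\tilde p$, this yields

$$
\begin{aligned}
\tilde p-H_n&=\mathbb E\big[e_n^{(\mathbf Z)}-H_n\mid\mathbf X,\tilde p\big],\\
e_n^{(\mathbf Z)}-H_n&=\frac{\theta+2n}{\theta+n}\,\mathbb E\big[e_n^{(\mathbf Z)}-\tilde p\mid\mathbf X,Z_1,\dots,Z_n\big].
\end{aligned}
$$

Jensen's inequality, applied to each line, gives

$$\mathbb E\|\tilde p-H_n\|\le\mathbb E\|e_n^{(\mathbf Z)}-H_n\|\le2\beta_n. \tag{9}$$

By convexity, $\mathbb E\|H_n-\mathfrak p_0\|\le\theta D/(\theta+n)+\alpha_n$. The triangle inequality along $e_m^{(\mathbf Z)},\tilde p,H_n,\mathfrak p_0$ now proves (8).

The bound on $\beta_n$ is a one-scale form of the classical argument of Dudley (1969). Partition $\mathbb X$ into $N\le Cr^{-d}$ Borel sets $B_i$ of diameter at most $r$. After subtracting a constant, any 1-Lipschitz function is uniformly within $r$ of a function that is constant on each $B_i$ and bounded by $D$ in absolute value. The binomial variance and the Cauchy-Schwarz inequality then give

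$$
\beta_n\le2r+D\,\mathbb E\sum_{i=1}^N\big|e_n^{(\mathbf Z)}(B_i)-\tilde p(B_i)\big|
\le2r+D\,\mathbb E\sum_{i=1}^N\sqrt{\frac{\tilde p(B_i)}n}
\le2r+D\sqrt{\frac Nn}.
$$

Taking $r=n^{-1/(d+2)}$ finishes the proof. $\square$

Any sharper uniform bound for i.i.d. sampling can be inserted in (8). On a bounded subset of $\mathbb R^d$, Fournier and Guillin (2015, Theorem 1) show that the expected $\mathcal W_1$ error of an empirical measure of size $k$ is $O(\varphi_d(k))$, uniformly in the sampled law. Here $\varphi_1(k)=k^{-1/2}$, $\varphi_2(k)=k^{-1/2}\log(1+k)$, and $\varphi_d(k)=k^{-1/d}$ for $d>2$. Therefore

$$\mathbb E\,\mathcal W_1(e_m^{(\mathbf Z)},\mathfrak p_0)=O\big(\varphi_d(n)+\varphi_d(m)\big).$$

We do not claim this rate as new: Passeggeri et al. (2026) obtain contraction of the Dirichlet process posterior at the Fournier-Guillin rate.

## 6. Conclusions

The privacy theorem for the BNP mechanism follows from the one-step comparison (5), and the consistency theorem reduces to i.i.d. sampling through (9). Neither argument requires the joint law of the synthetic data to be evaluated. They suggest two questions:

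- Which other species sampling models have urns that increase when a record is added, and so admit a uniform guarantee like Corollary 4.1?
- Inequality (9) uses the fact that the posterior mean is affine in the empirical measure. For which priors does an approximate version of this property give sharp rates?
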